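\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\Repair}{\mathtt{Repair}}
\newcommand{\Start}{\mathtt{Start}}
\newcommand{\sd}{\preceq_{\mathsf{SD}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TO}{\tilde{O}}
\DeclareMathOperator{\avg}{avg}

\title{Semi-Bandit Learning of Weakly Monotone Problems from Any\\ Approximation Algorithm: The Price of the Support Is $\sqrt{\log k}$}
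\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner solves a stochastic optimization problem in each of $T$ periods. The problem has $n$ independent random variables with unknown distributions, and the learner sees only those that its policy probes. For weakly monotone problems with $k$ possible outcomes per variable, Zhuo and Nagarajan turn any $\alpha$-approximation algorithm into a learner with $\alpha$-regret $O(\sqrt{nkT}\log^{3/2}T)$. We give a polynomial-time reduction with $\alpha$-regret
\[
O\Big(\sqrt{nT\,\big(\log k+\log^3(3\alpha n)\big)}\Big).
\]
The dependence on $k$ is exponentially smaller, there is no additive term, and no factor of $\log T$ remains. For every fixed $\alpha>1$ we also prove that black-box reductions must incur $\Omega(\min\{T,\sqrt{nT\log k}\})$ when $k$ is large. This determines their optimal regret up to a constant factor in that regime. The upper bound extends to continuous distributions, with relative entropy in place of $\log k$. Our main technique is a multiplicative update that tilts a model distribution toward the outcomes on which the last policy does badly. It allows regret to be charged to a potential function, so the model never has to be close to the true distribution.
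\end{abstract}

\section{Introduction}
In a stochastic optimization problem, the inputs are random variables (r.v.s) whose values are revealed only when they are probed. Examples include Pandora's box, series testing, stochastic knapsack and stochastic matching. The exact and approximation algorithms for these problems take the distributions as input.

When the distributions are unknown, one can ask how many samples are needed to find a good policy \cite{GHZ19,GHTZ21}, or how much is lost by learning while playing \cite{AGNZ,Liu25,ZN26,HG26,HKS26}. For the second question, Agarwal, Ghuge, Nagarajan and Zhuo \cite{AGNZ} gave a general reduction from learning to approximation. It requires only that the optimal value be monotone in the distributions. Zhuo and Nagarajan \cite{ZN26} improved its regret to $O(\sqrt{nkT}\log^{3/2}T)$, for $n$ r.v.s with $k$ outcomes each and $T$ periods. They removed the factor $\sqrt k$ under a stronger assumption, which concerns the policies that the offline algorithm returns.

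We show that weak monotonicity alone reduces $\sqrt k$ to $\sqrt{\log k}$, for every approximation algorithm, and that black-box reductions cannot do better in general. Our bound also grows exactly as $\sqrt T$.

\subsection{Problem Definition}
The model is that of \cite{AGNZ,ZN26}.

\paragraph{Stochastic Optimization with Known Distributions.}
Each item $i\in[n]$ has an independent r.v.\ $X_i\sim\cD_i$ with values in an outcome set $O_i$, and $\bD=\cD_1\times\dots\times\cD_n$. We assume $\{0,1\}\subseteq O_i\subseteq[0,1]$. Only the order of the outcomes matters, so any finite set with at least two elements can be relabeled in this way.

A \emph{policy} $\sigma$ is a decision tree. It probes items adaptively, each at most once, and pays a cost in $[0,f_{\max}]$ that is determined by the leaf it reaches. A \emph{state} is the sequence of items probed so far, together with their values. We write $f(\sigma|\bD)$ for the expected cost and $\OPT(\bD)$ for its minimum over the feasible policies.

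An $\alpha$-approximation algorithm $\ALG$ maps each product distribution $\bE$ on $\prod_iO_i$ to a feasible policy $\sigma$ with $f(\sigma|\bE)\le\alpha\,\OPT(\bE)$. If $\ALG$ or its output is randomized, we draw all coins in advance. Thus $\sigma$ is a deterministic policy, and the guarantee holds in expectation over the coins.

\paragraph{Learning with Semi-Bandit Feedback.}
The learner knows $T$ and the problem, meaning its outcome sets, feasible policies and costs. It does not know $\bD$. In period $t$ it runs a policy $\sigma^t$ on a fresh draw from $\bD$ and sees the values of the probed items. Its \emph{$\alpha$-regret} is
\[
\sum_{t=1}^T\E\big[f(\sigma^t|\bD)\big]-\alpha T\cdot\OPT(\bD).
\]
A learner is \emph{black-box} if every policy it plays is an output of $\ALG$ on some product distribution. The reductions of \cite{AGNZ,ZN26,HG26} are black-box, and so are ours.

\subsection{Results and Techniques}
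Let $F_\cD$ denote the cumulative distribution function (CDF) of $\cD$.

\begin{definition}[Stochastic Dominance]
We write $\cD\sd\cE$, and say that $\cE$ dominates $\cD$, if $F_\cE\le F_\cD$ everywhere. Product distributions are compared item by item.
\end{definition}

\begin{definition}[Weak Monotonicity]
A minimization problem is weakly up-monotone if $\bD\sd\bE$ implies $\OPT(\bE)\le\OPT(\bD)$. It is weakly down-monotone if $\bD\sd\bE$ implies the opposite inequality.
\end{definition}

We treat up-monotone minimization. For down-monotone problems, reflect the outcomes. For maximization, where $\alpha\le1$, run the same proofs on the cost $f_{\max}-f$ and put $\alpha=1$ in all parameters and bounds. Logarithms are natural, and throughout
\[
L:=\log(3\alpha n).
\]

\begin{theorem}\label{thm:main}
Let a weakly monotone problem have an $\alpha$-approximation algorithm $\ALG$, and let $|O_i|\le k$ for all $i$. Then there is a black-box semi-bandit learner with $\alpha$-regret
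\[
O\Big(f_{\max}\sqrt{nT\,(\log k+L^3)}\Big).
\]
In each period it calls $\ALG$ once, simulates the returned policy at most $n^2k$ times, and performs $\mathrm{poly}(n,k,T)$ further arithmetic operations.
\end{theorem}

This replaces the factor $k\log^3T$ under the square root in \cite[Theorem 1]{ZN26} by $\log k+\log^3(3\alpha n)$. The earlier bound is nontrivial only when $T$ exceeds $nk$. Ours is nontrivial once $T\gg n(\log k+L^3)$, which can be long before most outcomes have been seen. Our second result shows that the dependence on $k$ is the right one.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\alpha>1$ and $3\le n\le T\le c_0k^{1/10}$. There are a weakly monotone problem with $|O_i|\le k$ and a deterministic $\alpha$-approximation algorithm such that every black-box learner has, on some $\bD$, $\alpha$-regret at least
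\[
c_0\Big(1-\frac1\alpha\Big)f_{\max}\cdot\min\big\{T,\sqrt{nT\log k}\big\}.
\]
This holds even with unlimited computation and unlimited calls to $\ALG$.
\end{theorem}

Hence, for fixed $\alpha>1$, the optimal black-box regret is $\Theta(f_{\max}\min\{T,\sqrt{nT\log k}\})$ whenever $3\le n\le T\le c_0k^{1/10}$ and $\log k\ge\log^3n$.

The method also applies when no finite outcome set is available. Following Hu and Ghuge \cite{HG26}, we say that a policy has \emph{separate variation} at most $V_0$ if its cost has total variation at most $V_0f_{\max}$ in each $x_i$ when the other values are fixed.

\begin{theorem}\label{thm:general}
Let a weakly monotone problem with $O_i=[0,1]$ have an $\alpha$-approximation algorithm $\ALG$.
\begin{enumerate}
\item[(a)] Suppose each $\cD_i$ has a density $d_i$ with $\int d_i\log d_i\le\kappa$ for a known $\kappa$; for example, $d_i\le e^\kappa$. Then there is a black-box learner with $\alpha$-regret $O\big(f_{\max}\sqrt{nT(\kappa+L^3)}\big)$.
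\item[(b)] There is a black-box learner, polynomial-time in the sense of Theorem~\ref{thm:main}, with $\alpha$-regret
\[
O\Big(f_{\max}\Big(\sqrt{nT(\log^2(2T)+L^3)}+n\min\{k,\,V_0\log^2(2T)\}\Big)\Big).
\]
Here $k$ bounds the sizes of the unknown supports, and $V_0$ bounds the separate variation of the outputs of $\ALG$. Either may be infinite, and neither needs to be known.
\end{enumerate}
\end{theorem}

Part (a) needs neither strong monotonicity nor any regularity of the policies. Part (b) answers the question in \cite{HG26} of whether $\TO(\sqrt{nT})$ regret is achievable for fixed $V_0$. Since $\min\{T,nk\}\le\sqrt{nkT}$, it also implies the bound of \cite[Theorem 1]{ZN26} when the support points are unknown, for any $\alpha\le\mathrm{poly}(T)$.

\begin{remark}
The linear term in $k$ in part (b) is due to not knowing the outcomes. Take one item, and for each finite $A\subset[0,1]$ a policy that pays $\one[X_1\notin A]$. The optimum is $0$ for all finitely supported distributions. If $\cD_1$ is uniform on $k$ random reals, every learner pays for the first appearance of each of them. By Theorem~\ref{thm:main}, this cost disappears as soon as some finite superset of the support is known, and only the logarithm of its size matters.
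\end{remark}

We now outline the proof of Theorem~\ref{thm:main}. The learner of \cite{ZN26} runs $\ALG$ on an optimistic model $\bE$, and the analysis bounds $f(\sigma|\bD)-f(\sigma|\bE)$ by a Hellinger distance. Making this distance small takes on the order of $k$ samples per item. We use the samples of an item to estimate only its CDF, which costs nothing in $k$. The estimate gives a \emph{floor} $\cW_i$, and any model that dominates the floor is essentially optimistic.

This leaves much freedom in the model, and we use it to make $\ALG$ confront its mistakes. After each period we multiply $\cE_i(x)$ by $1+\eta g_i(x)$ and normalize. Here $g_i(x)$ is the cost that the model predicts had item $i$ taken the value $x$. We track the potential $\sum_i\E_{X\sim\cD_i}\log(1/\cE_i(X))$, which starts near $n\log k$. Because the multiplier is linear in $g_i$, the changes in the potential telescope along the path of the policy. Its expected decrease is at least $\eta\,(f(\sigma|\bD)-f(\sigma|\bE))-\eta^2$, however many items are probed (Lemma~\ref{lem:stability}).

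The update may push the model below its floor. We restore dominance with an \emph{increasing} multiplier. The effect of such a multiplier on the potential depends only on CDFs, so it too is independent of $k$ (Lemma~\ref{lem:repair}).

We do not know whether the term $L^3$ is necessary. Nor do we know whether $\log k$ is necessary when $\alpha=1$, where multi-armed bandits give the lower bound $\Omega(\sqrt{nT})$ \cite{AGNZ}.

\subsection{Related Work}
The closest work is \cite{ZN26}, which improved the $\TO(n\sqrt{kT})$ bound of \cite{AGNZ}. Harada, Kawase and Sumita \cite{HKS26} independently obtained $\TO(\sqrt{nkT})$ $\alpha$-regret for weakly monotone problems on finite domains.

Bounds without $k$ were known under further assumptions. Liu et al.\ \cite{Liu25} proved $\TO(\sqrt{nT})$ for prophet inequality and Pandora's box. Both \cite{ZN26} and \cite{HG26} proved $O(\sqrt{nT}\log^{3/2}T)$ when each output of $\ALG$ does no worse on distributions that dominate its input. Hu and Ghuge \cite{HG26} also proved $\TO((1+V_0)n^{3/4}\sqrt T)$ under weak monotonicity. The optimistic dynamic program of \cite{HKS26} has regret $\TO(\sqrt{nT})$ when its value functions have simple level sets. It does not use an approximation algorithm, and it can take exponential time. The same paper shows that regret $\Omega(\min\{T,\sqrt{nkT}\})$ is unavoidable for general problems, so monotonicity cannot be dropped from Theorem~\ref{thm:main}.

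Several of our tools come from elsewhere. The floors are a variant of the dominated empirical distributions of \cite{GHZ19,GHTZ21}, with confidence levels chosen as in MOSS \cite{AB09}. Linear multipliers appear in Kelly betting and in the Prod algorithm \cite{CMS07}. Correcting a synthetic distribution by multiplicative weights, at a cost logarithmic in the domain size, is the idea behind private multiplicative weights \cite{HR10}. Fitting a model online against its own value functions has been studied in reinforcement learning \cite{VSSBC23}. The convex minorant in our repair step is classical in order-restricted inference \cite{RWD88}, and the variance estimate in its analysis is akin to estimates in \cite{Liu25,HG26,HKS26}. The lower bound uses Lindsey's lemma, as in the inner-product extractor \cite{CG88}.

\section{Preliminaries}
In the upper bounds we scale so that $f_{\max}=1$. We write $\ip{\cD}{g}=\E_{X\sim\cD}[g(X)]$, and $b\,\cE$ for the measure with density $b$ with respect to $\cE$. The parameters are
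\begin{equation}\label{eq:params}
\eta=\sqrt{\frac{n\Lambda}{T}},\qquad \epsilon=\frac1{3\alpha nT},\qquad m_0=\Big\lceil\sqrt{T/n}\,\Big\rceil,\qquad \lambda_m=3\log\frac{3\alpha nT}{m},
\end{equation}
where $\Lambda=\log k+L^3\ge1$ for Theorem~\ref{thm:main}. Regret never exceeds $T$, so we may assume $T\ge n\Lambda$. Then $\eta\le1$ and $T\ge n$. The \emph{checkpoints} are the numbers $m_0,2m_0,4m_0,\dots$ that are at most $T$.

\begin{definition}[Tightness]
Let $\rho(y)=\sqrt{\min\{y,1-y\}+1/n}$. A distribution $\cW$ is \emph{$c$-tight} for $\cD$ if
\begin{equation}\label{eq:tight}
F_\cD(x)-F_\cW(x)\le12\sqrt c\,\rho(F_\cW(x))+36c\qquad\text{for all }x\in[0,1].
\end{equation}
\end{definition}

Tightness implies
\begin{equation}\label{eq:tight2}
F_\cD(x)-F_\cW(x)\le21\sqrt c .
\end{equation}
Indeed, $12\rho\le15$, and $36c\le6\sqrt c$ when $c\le1/36$. For larger $c$, the right side of \eqref{eq:tight2} exceeds $1$.

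We use three standard facts.
\begin{itemize}
\item If $\cD_i$ and $\cD_i'$ are within total variation distance $\delta_i$ for each $i$, then $|f(\sigma|\bD)-f(\sigma|\bD')|\le\sum_i\delta_i$ for every policy $\sigma$, by coupling.
\item (Dvoretzky--Kiefer--Wolfowitz \cite{Mas90}.) The empirical CDF $G$ of $m$ samples from a CDF $F$ satisfies $\Pr[\|G-F\|_\infty>z]\le2e^{-2mz^2}$. Hence $\E\|G-F\|_\infty^2\le1/m$.
\item (Bernstein \cite[Section 2.8]{BLM13}.) An average of $m$ independent centered r.v.s, each bounded by $1$ in absolute value and with variance at most $v$, exceeds $\sqrt{2v\lambda/m}+\lambda/m$ with probability at most $e^{-\lambda}$. This is a Chernoff bound. By Doob's inequality it therefore also holds for the supremum of a right-continuous martingale that ends at this average.
\end{itemize}

\section{Weakly Monotone Problems with Finite Outcome Sets}\label{sec:finite}
This section proves Theorem~\ref{thm:main}. The learner keeps a model $\bE=\cE_1\times\dots\times\cE_n$. When $\cE_i$ is positive on all of $O_i$, its \emph{potential} is
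\[
\Phi_i=\sum_{x\in O_i}\cD_i(x)\log\frac1{\cE_i(x)}\ \ge\ 0 .
\]
Replacing $\cE_i$ by $b\,\cE_i$ lowers $\Phi_i$ by exactly $\ip{\cD_i}{\log b}$.

\subsection{Stability Lemma via Multiplicative Updates}
Fix a deterministic policy $\sigma$ and a model $\bE$. For a state $s$ of $\sigma$, let $v(s)\in[0,1]$ be the expected cost of continuing from $s$ when the items not in $s$ are drawn from $\bE$.

Suppose that an execution of $\sigma$ probes item $i$ in state $s$. Let $g_i(x)=v(s,(i,x))$ be the value of the next state if $X_i=x$. Then
\begin{equation}\label{eq:bellman}
\ip{\cE_i}{g_i}=v(s).
\end{equation}
For each $x\in O_i$, let $\hat g_i(x)$ be the average cost of $n$ independent simulations of $\sigma$. A simulation keeps the values in $s$, sets $X_i=x$, and draws all other items afresh from $\bE$. Define
\begin{equation}\label{eq:mult}
b_i(x)=\frac{1+\eta\,\hat g_i(x)}{1+\eta\ip{\cE_i}{\hat g_i}}\ \in\ \Big[\frac1{1+\eta},\,1+\eta\Big].
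\end{equation}
Then $b_i\cE_i$ is a probability distribution. Given $s$, the multiplier $b_i$ depends only on the simulations.

\begin{lemma}\label{lem:stability}
Fix $\sigma$, $\bE$ and a set $A\subseteq[n]$. Run $\sigma$ under $\bD$, and let $S$ be the set of probed items. Then
\[
f(\sigma|\bD)-f(\sigma|\bE)\ \le\ \frac1\eta\,\E\Big[\sum_{i\in S\cap A}\ip{\cD_i}{\log b_i}\Big]+\E\,|S\setminus A|+\eta .
\]
\end{lemma}

\begin{proof}
Let $h(y)=\log(1+\eta y)$. On $[0,1]$ this function is concave and $\eta$-Lipschitz, and $h''\ge-\eta^2$. Condition on the execution reaching a state $s$ in which it probes $i$, and let $s'$ be the next state. The value $X_i\sim\cD_i$ is independent of $s$, so
\begin{equation}\label{eq:step}
\E\big[h(v(s'))-h(v(s))\mid s\big]=\ip{\cD_i}{h\circ g_i}-h(v(s)).
\end{equation}
This is at most $\eta$, and we use that bound when $i\notin A$.

Now let $i\in A$. The estimate $\hat g_i(x)$ has mean $g_i(x)$ and variance at most $1/(4n)$. Taylor's theorem gives $\E[h(\hat g_i(x))\mid s]\ge h(g_i(x))-\eta^2/(8n)$. Jensen's inequality and \eqref{eq:bellman} give $\E[h(\ip{\cE_i}{\hat g_i})\mid s]\le h(v(s))$. Since $\log b_i=h\circ\hat g_i-h(\ip{\cE_i}{\hat g_i})$, we get
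\begin{equation}\label{eq:drop}
\ip{\cD_i}{h\circ g_i}-h(v(s))\ \le\ \E\big[\ip{\cD_i}{\log b_i}\mid s\big]+\frac{\eta^2}{8n}.
\end{equation}

Sum \eqref{eq:step} over the at most $n$ steps of the execution and take expectations. The left side telescopes. At the root $v=f(\sigma|\bE)$, and at the final leaf $v$ equals the realized cost $Y$. Therefore
\[
\E[h(Y)]-h(f(\sigma|\bE))\le\E\Big[\sum_{i\in S\cap A}\ip{\cD_i}{\log b_i}\Big]+\eta\,\E|S\setminus A|+\frac{\eta^2}8 .
\]
To finish, use $\eta y-\eta^2/2\le h(y)\le\eta y$ and $\E[Y]=f(\sigma|\bD)$, and divide by $\eta$.
\end{proof}

\subsection{Maintaining Stochastic Dominance}
A \emph{floor} is a finitely supported distribution $\cW$ on $[0,1]$ with mass at least $\epsilon$ at $0$ and positive mass at $1$. Let $0=a_1<\dots<a_r=1$ be its atoms. Its \emph{cells} are $C_j=[a_j,a_{j+1})$ for $j<r$, and $C_r=\{1\}$.

Let $\cE'$ be a distribution with positive mass on every cell. Put
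\[
e_j=\cE'(C_1\cup\dots\cup C_j),\qquad \omega_j=F_\cW(a_j),\qquad e_0=\omega_0=0 .
\]
Let $\Gamma$ be the greatest convex minorant (the lower convex hull) of the points $(e_j,\omega_j)$, $0\le j\le r$. Let $w$ be the function whose value on $C_j$ is the slope of $\Gamma$ on $[e_{j-1},e_j]$. We define
\[
\Repair(\cE',\cW)=w\,\cE' .
\]

\begin{lemma}\label{lem:repair}
Let $\cE$ dominate a floor $\cW$ and have positive mass on every cell. Let $\cE'=b\,\cE$ be a distribution with $\frac1{1+\eta}\le b\le1+\eta$. Then $w>0$, and $w\,\cE'$ is a distribution that dominates $\cW$. If $\cW$ is $c$-tight for $\cD$, then
\[
-\ip{\cD}{\log w}\ \le\ \beta(c):=\min\Big\{42\,\eta\sqrt c,\ \ 126\,cL+24\,\eta\sqrt{c/n}\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{Dominance.} The mass of $w\,\cE'$ on the first $j$ cells is $\Gamma(e_j)\le\omega_j$, and $\Gamma(e_r)=1$. Since $F_\cW=\omega_j$ on $C_j$, the first claim follows once we know that $w>0$.

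\emph{Range of $w$.} By convexity, $w$ is nondecreasing. The first slope of $\Gamma$ is $\omega_j/e_j$ for some $j\ge1$, and the last is $(1-\omega_j)/(1-e_j)$ for some $j<r$. As $\cE$ dominates $\cW$, its mass on the first $j$ cells is at most $\omega_j$. Hence
\[
e_j\le(1+\eta)\omega_j\qquad\text{and}\qquad1-e_j\ge\frac{1-\omega_j}{1+\eta}.
\]
So $\frac1{1+\eta}\le w\le1+\eta$, and $\psi=\log w$ is nondecreasing with $|\psi|\le\eta\le1$.

\emph{The mean of $\psi$ under $\cW$.} Consider a maximal linear piece $[e_j,e_{j'}]$ of $\Gamma$. Its slope is $(\omega_{j'}-\omega_j)/(e_{j'}-e_j)$, so its cells contribute $e_{j'}-e_j$ to $\ip{\cW}{1/w}$. Summing over the pieces gives $\ip{\cW}{e^{-\psi}}=1$. Since $e^{-z}\ge1-z+z^2/3$ for $z\le1$,
\begin{equation}\label{eq:mean}
\ip{\cW}{\psi}\ge\frac{\nu^2}3,\qquad\text{where }\nu:=\ip{\cW}{\psi^2}^{1/2}.
\end{equation}

\emph{Passing from $\cW$ to $\cD$.} Let $\psi_j$ be the value of $\psi$ on $C_j$, and let $\Delta_j=\psi_{j+1}-\psi_j$. Then $\Delta_j\ge0$ and $\sum_j\Delta_j\le2\eta$. Summation by parts gives
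\begin{equation}\label{eq:parts}
\ip{\cW}{\psi}-\ip{\cD}{\psi}=\sum_{j<r}\big(\cD([0,a_{j+1}))-\omega_j\big)\Delta_j .
\end{equation}
Letting $x\uparrow a_{j+1}$ in \eqref{eq:tight2} bounds each coefficient by $21\sqrt c$. Together with \eqref{eq:mean}, this proves the first bound in $\beta(c)$.

For the second bound, let $\phi=\rho-1/\sqrt n$. Then $\phi(0)=\phi(1)=0$ and $\int_0^1(\phi')^2=\frac12\log(1+n/2)\le L/2$. Summing by parts again and applying Cauchy--Schwarz,
\[
\sum_{j<r}\phi(\omega_j)\Delta_j=-\sum_{j=1}^r\psi_j\int_{\omega_{j-1}}^{\omega_j}\phi'(y)\,dy\ \le\ \nu\sqrt{L/2}.
\]
By \eqref{eq:tight}, the $j$th coefficient in \eqref{eq:parts} is at most $12\sqrt c\,\phi(\omega_j)+12\sqrt{c/n}+36c$. With \eqref{eq:mean}, we obtain
\[
-\ip{\cD}{\psi}\le\nu\sqrt{72cL}-\frac{\nu^2}3+24\eta\sqrt{c/n}+72\eta c .
\]
The first two terms add up to at most $54cL$, and $72\eta c\le72cL$.
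\end{proof}

We also need a first model that dominates the floor and has small potential. Let $\Start(\cW,O)$ be the law of $\max\{Y,Y'\}$, where $Y\sim\cW$ and, independently, $Y'$ is uniform on $O$.

\begin{lemma}\label{lem:start}
Let $\cD$ and a floor $\cW$ be supported on a finite set $O$, and let $\cW$ be $c$-tight for $\cD$. Then $\cE=\Start(\cW,O)$ dominates $\cW$, is positive on $O$, and satisfies
\[
\sum_{x\in O}\cD(x)\log\frac1{\cE(x)}\le\log|O|+1+21\sqrt c\,\log\frac1\epsilon .
\]
\end{lemma}

\begin{proof}
Dominance is immediate, and $\cE(x)\ge\Pr[Y'=x,\ Y\le x]=F_\cW(x)/|O|>0$. Generate $X\sim\cD$ as the $Z$-quantile of $\cD$, with $Z$ uniform on $(0,1)$, so that $F_\cD(X)\ge Z$. Put $\delta=\min\{1,21\sqrt c\}$. By \eqref{eq:tight2} we have $F_\cW(X)\ge\max\{\epsilon,Z-\delta\}$. Hence
\begin{equation}\label{eq:start}
\E\log\frac1{F_\cW(X)}\le\delta\log\frac1\epsilon+\int_0^1\log\frac1z\,dz\le21\sqrt c\,\log\frac1\epsilon+1 ,
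\end{equation}
which proves the lemma.
\end{proof}

\subsection{Bounding Regret using the Potential}\label{sec:regret}
The floors are supplied by the following sampling result, proved in Appendix~\ref{app:sampling}.

\begin{theorem}\label{thm:sampling}
Consider an i.i.d.\ sequence from any distribution $\cD$ on $[0,1]$. For each checkpoint $m$, a floor $\cW_m$ can be computed from the first $m$ samples in $\mathrm{poly}(m)$ operations, with the following properties.
\begin{enumerate}
\item[(i)] $\cW_m$ is supported on $0$, $1$ and these samples, and $\cW_{2m}\sd\cW_m$.
\item[(ii)] The r.v.\ $\xi=\max_m\sup_x\,(F_{\cW_m}(x)-F_\cD(x))\ge0$ satisfies $\E[\xi]\le4/(\alpha n\sqrt T)$.
\item[(iii)] $\cW_m$ is $c_m$-tight for $\cD$, where $c_m$ is an r.v.\ with $\E[c_m]\le2\lambda_m/m$.
\end{enumerate}
\end{theorem}

For the analysis, draw an i.i.d.\ sequence from $\cD_i$ for each item in advance, and let the $j$th probe of $i$ reveal its $j$th entry. This does not change the law of the process. It defines $\cW_{i,m}$, $c_{i,m}$ and $\xi_i$ for all checkpoints, including those that are never reached.

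\begin{algorithm}
\caption{Semi-Bandit Learning by Tilting and Repairing}\label{alg:main}
\begin{algorithmic}[1]
\State mark every item inactive, and let each $\cE_i$ be the point mass at $1$.
\For{$t=1,\dots,T$}
\State let $\bE^t$ be the current model; run $\sigma^t=\ALG(\bE^t)$, and let $S^t$ be the probed set.
\For{$i\in S^t$}
\State if $i$ is active, compute $b_i$ from $\sigma^t$ and $\bE^t$ by \eqref{eq:mult}, and set $\cE_i\gets\Repair(b_i\cE_i,\cW_i)$.
\State store the new sample of $i$, and let $m$ be the number of its samples.
\State if $m$ is a checkpoint, set $\cW_i\gets\cW_{i,m}$.
\State if $m=m_0$, mark $i$ active and set $\cE_i\gets\Start(\cW_i,O_i)$.\label{line:start}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, the model of an active item is positive on $O_i$ and dominates $\cW_i$ at the start of every period. Lemma~\ref{lem:start} establishes this invariant. Lemma~\ref{lem:repair} preserves it under updates, and Theorem~\ref{thm:sampling}(i) preserves it when the floor changes. The claims about computation are immediate.

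By the guarantee of $\ALG$, the $\alpha$-regret is at most
\begin{equation}\label{eq:split}
\sum_{t=1}^T\E\big[f(\sigma^t|\bD)-f(\sigma^t|\bE^t)\big]+\alpha\sum_{t=1}^T\E\big[\OPT(\bE^t)-\OPT(\bD)\big].
\end{equation}

\paragraph{The models are nearly optimistic.}
Let $\cD_i^-$ have CDF $\min\{1,F_{\cD_i}+\xi_i\}$ on $[0,1]$. It is obtained by moving the top $\xi_i$ of the mass of $\cD_i$ to $0$. So it is supported on $O_i$ and is within total variation distance $\xi_i$ of $\cD_i$.

For an active item, $\cD_i^-\sd\cW_i\sd\cE_i^t$. For an inactive item, $\cE_i^t$ dominates every distribution on $[0,1]$. Weak monotonicity now gives
\[
\OPT(\bE^t)\le\OPT(\bD^-)\le\OPT(\bD)+\sum_i\xi_i .
\]
By Theorem~\ref{thm:sampling}(ii), the second term of \eqref{eq:split} is at most $4\sqrt T$. This is the only place where monotonicity is used.

\paragraph{Charging the model error to the potential.}
Let $B_i$ be the sum of $\ip{\cD_i}{\log b_i}$ over all updates of item $i$. Apply Lemma~\ref{lem:stability} in each period, conditioned on the past and on $\sigma^t$, with $A$ the set of active items. Each item is probed at most $m_0$ times while inactive. So the first term of \eqref{eq:split} is at most
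\begin{equation}\label{eq:charge}
\frac1\eta\sum_{i=1}^n\E[B_i]+nm_0+\eta T .
\end{equation}

After activation, the multipliers $b_i$ lower $\Phi_i$ by $B_i$ in total. Each repair against $\cW_{i,m}$ raises $\Phi_i$ by at most $\beta(c_{i,m})$, and there are at most $m$ such repairs. The final potential is nonnegative. With Lemma~\ref{lem:start}, every run therefore satisfies
\begin{equation}\label{eq:budget}
B_i\le\log k+1+21\sqrt{c_{i,m_0}}\,\log\frac1\epsilon+\sum_mm\,\beta(c_{i,m}).
\end{equation}
Here and below, sums over $m$ range over the checkpoints. If $i$ is never activated, then $B_i=0$ and \eqref{eq:budget} still holds.

\paragraph{The cost of starting and repairing.}
We have $\lambda_m\le3\log(1/\epsilon)$ and $\log(1/\epsilon)\le2L+2\log m_0$. Theorem~\ref{thm:sampling}(iii), Jensen's inequality and a geometric sum give
\begin{equation}\label{eq:startcost}
\sum_m\E\big[\sqrt{c_{i,m}}\big]\log\frac1\epsilon=O\Big(\frac{(L+\log m_0)^{3/2}}{\sqrt{m_0}}\Big)=O(L^{3/2}).
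\end{equation}

For the repairs, note that $\lambda_m\le6L+3\log\frac{T}{nm}$. When $m\le T/n$, the first bound in $\beta$ gives
\[
\E[m\beta(c_{i,m})]\le42\eta\sqrt{2m\lambda_m}.
\]
Since the checkpoints double, these terms sum to $O(\eta\sqrt{TL/n})$. There are $O(L)$ checkpoints with $T/n<m\le T$, and each has $\lambda_m\le6L$. For these, the second bound in $\beta$ gives
\[
\E[m\beta(c_{i,m})]=O\big(L^2+\eta\sqrt{mL/n}\big).
\]
Altogether,
\begin{equation}\label{eq:repaircost}
\sum_m\E[m\,\beta(c_{i,m})]=O\big(L^3+\eta\sqrt{TL/n}\big).
\end{equation}

\paragraph{Putting the bounds together.}
By \eqref{eq:budget}--\eqref{eq:repaircost}, $\E[B_i]=O(\Lambda+\eta\sqrt{TL/n})$. Also $nm_0\le2\sqrt{nT}$. Substituting into \eqref{eq:charge} and \eqref{eq:split}, the $\alpha$-regret is
\[
O\Big(\frac{n\Lambda}\eta+\sqrt{nTL}+\eta T\Big)=O\big(\sqrt{nT\Lambda}\big).
\]
This proves Theorem~\ref{thm:main}.\qed

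\section{Weakly Monotone Problems with General Distributions}
We now prove Theorem~\ref{thm:general}. As usual, policies and costs are assumed to be measurable. Lemma~\ref{lem:repair}, Theorem~\ref{thm:sampling}, inequality \eqref{eq:start} and the optimism argument did not use finiteness of $O_i$. It remains to choose the starting model and the potential.

\subsection{Densities with Bounded Relative Entropy}
For part (a), set $\Lambda=\kappa+L^3$. Run Algorithm~\ref{alg:main} with $O_i=[0,1]$, and use the exact function $g_i$ in place of $\hat g_i$. We make no claim about running time here.

An active model now consists of finitely many atoms and a part with a density $p_i$. At activation $p_i=F_{\cW_i}\ge\epsilon$. Every later multiplier is bounded and bounded away from $0$. Thus each cell $[a_j,a_{j+1})$ has positive mass, and the cell $\{1\}$ has positive mass by dominance. Define
\[
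\Phi_i=\kappa+\int d_i\log\frac1{p_i}\ \ge\ \int d_i\log\frac{d_i}{p_i}\ \ge\ 0,
\]
where the last step uses $\int p_i\le1$.

A multiplier $b$ still lowers $\Phi_i$ by $\ip{\cD_i}{\log b}$, and the proof of Lemma~\ref{lem:stability} is unchanged. By \eqref{eq:start}, the initial potential is at most $\kappa+1+21\sqrt{c_{i,m_0}}\log(1/\epsilon)$. So \eqref{eq:budget} holds with $\kappa$ in place of $\log k$, and part (a) follows as before.

\subsection{Completing the Proof of Theorem~\ref{thm:general}}
For part (b), set $\Lambda=\log^2(2T)+L^3$. Let $O_{i,m}$ consist of $0$, $1$ and the first $m$ samples of item $i$. Change line~\ref{line:start} so that at \emph{every} checkpoint $m$ it marks $i$ active and sets $\cE_i\gets\Start(\cW_{i,m},O_{i,m})$.

Call the next $m$ probes of $i$ its \emph{epoch} $m$. During this epoch the model is supported on $O_{i,m}$, and $\hat g_i$ is needed only there. Each period therefore uses one call to $\ALG$ and $\mathrm{poly}(n,T)$ simulations and operations. Policies are still run on the true values.

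Let $\pi(x)$ be the smallest element of $O_{i,m}$ that is at least $x$, and let $\cD_i'$ be the law of $\pi(X_i)$. In epoch $m$, define the potential using $\cD_i'$ in place of $\cD_i$. Since $F_{\cD_i'}\le F_{\cD_i}$, the floor is $c_{i,m}$-tight for $\cD_i'$. So Lemmas~\ref{lem:repair} and~\ref{lem:start} apply within each epoch. Let $B_i$ be the sum of $\ip{\cD_i'}{\log b_i}$ over all updates of $i$. Then
\[
B_i\le\sum_m\Big(\log(m+2)+1+21\sqrt{c_{i,m}}\,\log\frac1\epsilon+m\,\beta(c_{i,m})\Big).
\]
By \eqref{eq:startcost} and \eqref{eq:repaircost}, we again have $\E[B_i]=O(\Lambda+\eta\sqrt{TL/n})$.

In the proof of Lemma~\ref{lem:stability}, inequality \eqref{eq:drop} holds with $\cD_i'$ on both sides, whereas \eqref{eq:step} involves $\cD_i$. As $h$ is $\eta$-Lipschitz, each probe in epoch $m$ adds at most
\[
\E_{X\sim\cD_i}\big|g_i(X)-g_i(\pi(X))\big|
\]
to the regret bound. We estimate the total of these rounding errors in two ways.

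\emph{Finite support.} Each error is at most the $\cD_i$-mass outside $O_{i,m}$. An atom of mass $p$ contributes to the expected total at most
\[
\sum_mm\,p(1-p)^m\le\sum_m2\sum_{m/2<j\le m}p(1-p)^j\le2 .
\]
So the expected total over all items is at most $2nk$.

\emph{Bounded variation.} The function $g_i$ is an average of functions of variation at most $V_0$, so its own variation is at most $V_0$. Each error is therefore at most $V_0$ times the largest $\cD_i$-mass of an open interval between consecutive points of $O_{i,m}$. Write the samples as quantiles of $m$ uniform points in $(0,1)$. That mass is then at most the largest of the $m+1$ spacings of these points, which has mean $\frac1{m+1}\sum_{j=1}^{m+1}\frac1j$. So the expected total is $O(V_0\log(2T))$ per epoch, and $O(nV_0\log^2(2T))$ overall.

Adding the smaller of the two estimates to the bound of Section~\ref{sec:regret} proves part (b).\qed

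\section{Lower Bound for Black-Box Learners}
This section proves Theorem~\ref{thm:lower}. Let $K$ be the largest power of two with $K\le k$, and set
\[
q=\Big\lfloor\frac{n-1}2\Big\rfloor\ge\frac n4,\qquad u=\Big\lceil\frac{30T}q\Big\rceil\le\frac{121T}n,\qquad\gamma=\min\Big\{1,\sqrt{\frac{\log K}{20u}}\Big\}.
\]
If $c_0$ is small enough, then $K$ exceeds any required absolute constant, $q\le K$, and $u\le K^{1/10}$. In particular,
\begin{equation}\label{eq:gamma}
\gamma\ge K^{-1/20}\qquad\text{and}\qquad(1+\gamma^2)^u\le K^{1/20}.
\end{equation}

\paragraph{The problem.}
Every item has outcome set $\Omega=\mathbb F_2^{\log_2K}$, ordered arbitrarily. Let $H(x,y)=(-1)^{x\cdot y}$. The rows of the matrix $H$ are orthogonal, so its operator norm is $\sqrt K$.

One item is a \emph{selector}, whose value is read as an index $p\in[q]$ through a fixed surjection. There are also $q$ pairs of items $(A_p,A_p')$. Any remaining item is unused.

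One feasible policy stops at once and pays $1$. The others are indexed by families of sets $U_p,U_p'\subseteq\Omega$, $p\in[q]$, each of size at most $K^{3/5}$. Such a policy probes the selector to get $p$, probes $A_p$ and $A_p'$ to get $x$ and $y$, and pays
\[
\alpha+\frac{\alpha-1}2\Big(H(x,y)\,\one[x\notin U_p,\ y\notin U_p']-K^{-1/10}\Big).
\]
All costs lie in $[1,2\alpha]$, and we take $f_{\max}=2\alpha$. The optimum is $1$ for every distribution, so the problem is weakly monotone.

\paragraph{The approximation algorithm.}
On input $\bE$, let $U_p$ and $U_p'$ be the sets of values that have probability at least $K^{-3/5}$ for $A_p$ and $A_p'$, respectively. $\ALG$ returns the corresponding policy. Outside these sets, each of the two probability vectors has squared Euclidean norm at most $K^{-3/5}$. Hence the term containing $H$ has expectation at most $\sqrt K\cdot K^{-3/5}=K^{-1/10}$. The expected cost under $\bE$ is thus at most $\alpha=\alpha\,\OPT(\bE)$.

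\paragraph{The hard distributions.}
For a tuple $(y_1,\dots,y_u)\in\Omega^u$, let
\[
R(x)=\prod_{j=1}^u\big(1+\gamma H(x,y_j)\big)\ge0 .
\]
Write $\avg$ for the average over $x\in\Omega\setminus\{0\}$. Call the tuple \emph{good} if
\[
\tfrac12\le\avg R\le2,\qquad\avg\big(R\cdot H(\cdot,y_j)\big)\ge\frac\gamma2\ \text{ for all }j,\qquad\avg R^2\le10K^{1/20}.
\]

Let the tuple be uniformly random. Any two distinct nonzero vectors of $\Omega$ are linearly independent. So the sign vectors $(H(x,y_j))_{j\le u}$, for $x\ne0$, are uniform and pairwise independent. For each $x\ne0$,
\[
\E[R(x)]=1,\qquad\E[R(x)H(x,y_j)]=\gamma,\qquad\E[R(x)^2]=(1+\gamma^2)^u\le K^{1/20}.
\]
By Chebyshev's inequality, the probability that the first or second condition fails is at most
\[
\Big(4+\frac{4u}{\gamma^2}\Big)\frac{K^{1/20}}{K-1}\le\frac{8K^{1/4}}{K-1}.
\]
By Markov's inequality, the third fails with probability at most $1/10$. So at least half of all tuples are good.

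Choose good tuples $(y_{p,1},\dots,y_{p,u})$ for $p\in[q]$, independently and uniformly. They define $\bD$ as follows. The selector gives a uniform index. Item $A_p$ has probabilities proportional to the function $R$ of the $p$th tuple, on $\Omega\setminus\{0\}$. Item $A_p'$ equals $y_{p,j}$ for a uniform $j\in[u]$.

The probability vector of $A_p$ has squared norm at most $40K^{1/20}/(K-1)$. By Cauchy--Schwarz and \eqref{eq:gamma}, every set of at most $K^{3/5}$ values has probability at most $9K^{-7/40}\le\gamma/8$. For every allowed $U_p$ and every $j$, it follows that
\[
\E\big[H(A_p,y_{p,j})\,\one[A_p\notin U_p]\big]\ge\frac\gamma4-\frac\gamma8=\frac\gamma8 .
\]
For an output $\sigma$ of $\ALG$, let $\theta(\sigma)$ be the fraction of pairs $(p,j)$ with $y_{p,j}\notin U_p'$. We have shown that
\begin{equation}\label{eq:excess}
f(\sigma|\bD)-\alpha\ge\frac{\alpha-1}2\Big(\frac\gamma8\,\theta(\sigma)-K^{-1/10}\Big).
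\end{equation}

\paragraph{The learner misses many of the hidden values.}
Let $N=qu\ge30T$. Fix the learner's coins and a period $t$. The learner has seen at most $3T$ values. So $\sigma^t$ belongs to a set of at most $K^{3T}\le K^{N/10}$ policies, and this set does not depend on $\bD$.

Fix one policy $\sigma$ in this set. If the $y_{p,j}$ were independent and uniform, each would lie in $U_p'$ with probability at most $K^{-2/5}$. We would then have $\Pr[\theta(\sigma)\le\frac12]\le2^NK^{-N/5}$. Conditioning on all tuples being good multiplies this bound by at most $2^q\le2^N$. A union bound over the policies gives
\[
\Pr\big[\theta(\sigma^t)\le\tfrac12\big]\le\big(4K^{-1/10}\big)^N\le\tfrac12 .
\]
Hence $\E[\theta(\sigma^t)]\ge1/4$.

By \eqref{eq:gamma}, $K^{-1/10}\le\gamma/64$. So \eqref{eq:excess} shows that each period contributes at least $(\alpha-1)\gamma/128$ to the $\alpha$-regret, on average over the tuples and the coins. Some fixed $\bD$ therefore forces $\alpha$-regret at least
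\[
\frac{(\alpha-1)\gamma T}{128}\ \ge\ \frac1{256}\Big(1-\frac1\alpha\Big)f_{\max}\min\Big\{T,\sqrt{\frac{nT\log K}{2420}}\Big\}.
\]
Since $\log K\ge\frac12\log k$, this proves Theorem~\ref{thm:lower}.\qed

\appendix
\section{Proof of the Sampling Theorem}\label{app:sampling}

\subsection{A Confidence Band}
Let $F=F_\cD$, and let $G_m$ be the empirical CDF of the first $m$ samples. For $c>0$, put
\[
r_c(y)=\sqrt{8c}\,\rho(y)+c .
\]
The next lemma follows from a standard martingale argument (see \cite{SW86}). The term $1/n$ inside $\rho$ keeps its failure probability independent of $m$.

\begin{lemma}\label{lem:band}
For every $\lambda>0$, with probability at least $1-4ne^{-\lambda}$ we have $|G_m(x)-F(x)|\le r_{\lambda/m}(F(x))$ for all $x$.
\end{lemma}

\begin{proof}
Write the samples as quantiles of independent uniform r.v.s $Z_1,\dots,Z_m$, and let $G$ be the empirical CDF of the $Z_j$. Then $G_m=G\circ F$.

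Each process $\one[Z_j>y]/(1-y)$ is a martingale in $y\in[0,1)$. Hence so is $M(y)=(G(y)-y)/(1-y)$. For $z\le1/2$, $M(z)$ is an average of $m$ independent centered r.v.s, each bounded by $1$ and with variance $z/(1-z)\le2z$. By the maximal form of Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,
\[
\sup_{y\le z}|G(y)-y|\le\sup_{y\le z}|M(y)|\le\sqrt{4z\lambda/m}+\lambda/m .
\]
By symmetry, the same bound holds for the supremum of $|G(y)-y|$ over $y\ge1-z$.

Take a union bound over both ends and over $z=2^{-1},\dots,2^{-J}$, where $J=\lceil\log_2(2n)\rceil\le n$. For every $y\in[0,1]$, one of these $z$ satisfies $\min\{y,1-y\}\le z\le2\rho(y)^2$. The lemma follows.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:sampling}}
For a checkpoint $m$, define
\[
\ell_m(x)=\min\big\{y\in[0,1]:\ y+r_{\lambda_m/m}(y)\ge G_m(x)\big\}.
\]
It can be computed by solving quadratic equations. Let
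\[
F_{\cW_m}(x)=\max\Big\{\epsilon,\ \max_{m'\le m}\ell_{m'}(x)\Big\}\quad\text{for }0\le x<1,\qquad F_{\cW_m}(1)=1,
\]
where $m'$ ranges over the checkpoints.

Let $c_m$ be the least $c\ge\lambda_m/m$ such that $|G_m-F|\le r_c(F)$ everywhere. By Lemma~\ref{lem:band}, $\Pr[c_m>\lambda/m]\le4ne^{-\lambda}$ for all $\lambda\ge\lambda_m$. By \eqref{eq:params},
\begin{equation}\label{eq:fail}
4ne^{-\lambda_m}\le\Big(\frac m{\alpha nT}\Big)^2\le1 .
\end{equation}
Integrating the tail gives $\E[c_m]\le(\lambda_m+1)/m\le2\lambda_m/m$.

\textbf{Property (i).} The value $\ell_m(x)$ is a nondecreasing function of $G_m(x)$. So $\ell_m$ is a nondecreasing, right-continuous step function whose jumps are at samples. Also $\ell_m\le\max\{0,1-\lambda_m/m\}<1$. Thus $\cW_m$ is a floor with the stated support. Its CDF is nondecreasing in $m$, so $\cW_{2m}\sd\cW_m$.

\textbf{Property (ii).} We always have $\ell_m\le G_m$. If $c_m=\lambda_m/m$, then also $\ell_m\le F$. Hence
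\[
\xi\le\epsilon+\sum_m\one[c_m>\lambda_m/m]\,\|G_m-F\|_\infty .
\]
By Cauchy--Schwarz, \eqref{eq:fail} and the Dvoretzky--Kiefer--Wolfowitz inequality,
\[
\E[\xi]\le\epsilon+\sum_m\frac m{\alpha nT}\cdot\frac1{\sqrt m}\le\frac1{3\alpha nT}+\frac{3.5}{\alpha n\sqrt T}\le\frac4{\alpha n\sqrt T}.
\]

\textbf{Property (iii).} Fix $x$, and write $c=c_m$, $\omega=F_{\cW_m}(x)$ and $\ell=\ell_m(x)$. If $F(x)\le\omega$ there is nothing to prove. Otherwise $\ell\le\omega<F(x)$. Put $d=F(x)-\ell$. Both $\ell$ and $F(x)$ are within $d$ of $\omega$, so $\rho(\ell)$ and $\rho(F(x))$ are at most $\rho(\omega)+\sqrt d$. Therefore
\[
d=\big(F(x)-G_m(x)\big)+\big(G_m(x)-\ell\big)\le r_c(F(x))+r_c(\ell)\le\sqrt{32c}\,\rho(\omega)+\sqrt{32cd}+2c .
\]
Since $\sqrt{32cd}\le d/2+16c$, we conclude that
\[
F(x)-\omega\le d\le12\sqrt c\,\rho(\omega)+36c ,
\]
which is \eqref{eq:tight}.\qed

\end{document}
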